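# Counting Weak Factors with Nonzero Mean Loadings from the Tuning Path of Penalized Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fusion Penalized Principal Component Analysis (PPCA) of He, Liu, Pan and Wang (2024) gives one eigenproblem for each value of a tuning parameter. This paper asks how many factors can be seen from the whole tuning path. A single value lifts at most one eigenvalue above the PCA spectrum. We show that the path of the largest eigenvalue reveals any fixed number $r$ of factors, polynomially far below the spectral detection threshold. The factors must have comparable but separated strengths, and the mean loading must be non-negligible along each principal axis.

Let $\varepsilon=O(1)$ be the factor strength relative to that threshold, in a panel with $N$ units and $T$ periods. For $r\ge2$ and i.i.d. Gaussian errors, $r$ is consistently estimable in the minimax sense if and only if
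$$\varepsilon\gg\max\{N^{-1/(4r-2)},\,T^{-1/(4r-4)}\}.$$
At this boundary a determinant test attains the asymptotic power envelope. For $T=O(N)$, the lower bound persists when the loadings form at most $(2r)^r$ groups. Under fourth-moment bounds on the factors and loadings, a sample-splitting version reaches the same boundary with banded serial and cross-sectional correlation and only two error moments.

**Keywords:** Factor number; Weak factors; Penalized Principal Component Analysis; Hankel matrix; Power envelope.

## 1. Introduction

Almost every application of a large-dimensional factor model begins by choosing the number of factors. The usual criteria look for sample eigenvalues that separate from the rest (Bai and Ng, 2002; Onatski, 2010; Ahn and Horenstein, 2013). Separation occurs only above a spectral threshold (Baik et al., 2005; Onatski, 2012; Benaych-Georges and Nadakuditi, 2012). Below it, in the centered Gaussian spiked model, invariant tests cannot consistently detect that any factor is present (Onatski et al., 2014; Johnstone and Onatski, 2020).

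Loadings are often not centered, especially when groups of units share a loading vector. For such panels He et al. (2024) penalize the squared differences between all pairs of loadings. Their estimator is PCA with extra weight on the cross-sectional mean. They study pervasive factors, take the factor number from an unpenalized criterion, and select one tuning parameter by cross-validation. With time and cross-section exchanged, the same modification is the risk-premium PCA of Lettau and Pelger (2020), who show that it can detect a weak factor missed by PCA.

The penalty is a rank-one perturbation, so it creates at most one new outlying eigenvalue. This suggests that one mean is worth one factor. We ask whether that remains true when the entire tuning path is used, and find that it does not. Our contributions, all under the conditions on strengths and mean loadings in Assumption 1, are as follows.

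Firstly, we turn the path into a Hankel matrix whose population rank is $r$. For $N\asymp T$ and unit-variance Gaussian white noise, this gives a consistent estimator of $r$ when the eigenvalues of $B^\top B$ are bounded and of larger order than $N^{-1/(4r-2)}$, where $B$ is the loading matrix. Thus $B^\top B$ may tend to zero, whereas separation requires its eigenvalues to exceed a positive constant. We allow any relative growth of $N$ and $T$, and extend the rate to banded non-Gaussian errors.

Secondly, for $r\ge2$ and Gaussian white noise, we derive the power envelope for $r-1$ against $r$ factors over all tests, with its exact constant, and attain it. When $T=O(N)$, restricting the loadings to at most $(2r)^r$ latent groups does not improve the worst-case boundary.

To our knowledge the boundary and the envelope are new. Several ingredients are borrowed.

- Hankel matrices are a classical tool for finding the order of a mixture (Lindsay, 1989; Dacunha-Castelle and Gassiat, 1997). The exponent $1/(4r-2)$ and lower bounds by moment matching appear for finite mixtures in Heinrich and Kahn (2018) and Wu and Yang (2020).
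- Helland (1990) relates Krylov dimension to the number of relevant components in partial least squares. Kong and Valiant (2018) estimate moments like ours, in regression, by products of independent observations. Our random splitting is a form of color coding (Alon et al., 1995).
- Our bias correction is the Onsager term of approximate message passing (Bayati and Montanari, 2011). In that literature, a nonzero prior mean is known to remove the threshold for partial recovery (Lesieur et al., 2017).
- The proofs use the bidiagonalization of Golub and Kahan (1965) and its Gaussian structure (Dumitriu and Edelman, 2002). Abi Younes et al. (2025) use Lanczos iterations from random vectors to count spikes above the threshold. Bai et al. (2007) prove central limit theorems for related quadratic forms.

Section 2 describes the estimators, Section 3 states their properties and the lower bounds, and Section 4 concludes. All proofs are in the Appendix.

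We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_l(\cdot)$ for the $l$-th largest eigenvalue. The standard normal distribution function is $\Phi$, total variation distance is TV, and $\chi^2_d(\nu)$ is the noncentral chi-square law with mean $d+\nu$. We set $\iota=\mathbf 1_N/\sqrt N$ and $n=\min(N,T)$. All limits are as $n\to\infty$. Constants in $\lesssim$ and $\asymp$ do not depend on $N$ or $T$, and $a\gg b$ means $a/b\to\infty$.

## 2. Methodology

### 2.1. Preliminary

We observe the $T\times N$ panel
$$X=C+E,\qquad C=FB^\top,\qquad F^\top F/T=I_r,$$
where $F$ has rows $f_t^\top$ and $B$ has rows $b_i^\top$. Both are treated as nonrandom. Let $\sigma$ be the error scale, $\bar b=N^{-1}\sum_ib_i$, and $\Sigma_B=B^\top B/N$, with unit eigenvectors $p_1,\dots,p_r$. Define
$$\gamma_l=\frac{\sqrt{NT}\,\lambda_l(\Sigma_B)}{\sigma^2},\qquad w_l=\frac{(p_l^\top\bar b)^2}{\lambda_l(\Sigma_B)},\qquad \varepsilon=\gamma_1 .$$
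For white noise and $N\asymp T$, the spectral threshold is $\gamma_l=1$. The weight $w_l$ is the squared cosine between $\iota$ and the $l$-th right singular vector of $C$, so $\sum_lw_l\le1$. Our targets are the moments
$$m_k=\sum_{l=1}^rw_l\gamma_l^k=\frac{\iota^\top(C^\top C)^k\iota}{(\sigma^2\sqrt{NT})^k},\qquad k\ge1.$$
If the $\gamma_l$ are distinct and the $w_l$ are positive, the Hankel matrix $H_k=(m_{i+j-1})_{i,j\le k}$ has rank $\min(k,r)$.

### 2.2. Moments from the tuning path

PPCA minimizes
$$(NT)^{-1}\|X-FB^\top\|_F^2+\lambda N^{-2}\sum_{i<j}\|b_i-b_j\|^2\quad\text{subject to}\quad F^\top F/T=I_r.$$
He et al. (2024) show that the estimated factors are the leading eigenvectors of $XD^{-1}X^\top$, where $D=I+\lambda(I-\iota\iota^\top)$. Now
$$(1+\lambda)XD^{-1}X^\top=XX^\top+\lambda(X\iota)(X\iota)^\top .$$
By interlacing, the second eigenvalue of this matrix never exceeds $\|X\|^2$. For large $\lambda$, the first eigenvalue $\mu(\lambda)$ exceeds $\|X\|^2$ and satisfies
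$$\frac1\lambda=(X\iota)^\top\{\mu(\lambda)I-XX^\top\}^{-1}X\iota=\sum_{k\ge1}\frac{\iota^\top(X^\top X)^k\iota}{\mu(\lambda)^k}.$$
Hence the path $\mu(\cdot)$ determines every raw moment $\iota^\top(X^\top X)^k\iota$.

To remove the contribution of the noise, put $\hat\sigma^2=\|X\|_F^2/(NT)$ and $Y=X/\hat\sigma$. Starting from $y_0=\iota$ and $y_1=Y\iota$, compute
$$y_{2k}=Y^\top y_{2k-1}-Ty_{2k-2},\qquad y_{2k+1}=Yy_{2k}-Ny_{2k-1},\tag{2.1}$$
and set
$$\hat m_k=(NT)^{-k/2}\,\iota^\top y_{2k}.$$
This is a function of $\mu(\cdot)$ and $\hat\sigma$, and (2.1) evaluates it in $O(kNT)$ operations. Its error will be measured by
$$\delta=N^{-1/2}+m_1T^{-1/2},\qquad\text{estimated by}\qquad\hat\delta=\frac{\|y_1\|^2}{T\sqrt N}.$$

### 2.3. Selection of the factor number

Let $\hat H_k=(\hat m_{i+j-1})_{i,j\le k}$. Given a fixed bound $\bar r\ge r$ and a slowly diverging sequence $\omega$, define
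$$\hat r=\#\{l\le\bar r:\lambda_l(\hat H_{\bar r})>\omega\hat\delta\}.\tag{2.2}$$
To test $k-1$ against $k$ factors at level $\alpha$, reject when
$$Z_k=\frac{\det\hat H_k}{\sqrt2\,\hat\delta\,\det\hat H_{k-1}}>\Phi^{-1}(1-\alpha).\tag{2.3}$$

### 2.4. Sample splitting for correlated errors

The correction in (2.1) is specific to white noise. For errors generated by banded filters of bandwidth at most $\ell$, we multiply independent blocks of $X$ instead.

Fix $k$. Give each integer $t\in[1-\ell,T+\ell]$, and separately each integer $i\in[1-\ell,N+\ell]$, an independent uniform label in $\{0,\dots,2k\}$. An index has *color* $j$ if all indices within distance $\ell$ of it carry label $j$. This has probability $p=(2k+1)^{-(2\ell+1)}$.

Let $W_j$ be the diagonal matrix with entries $p^{-1}\mathbb 1\{\text{color }j\}$, indexed by periods for odd $j$ and by units for even $j$. Put
$$\tilde m_k=(NT)^{-k/2}\,\iota^\top W_{2k}X^\top W_{2k-1}XW_{2k-2}\cdots X^\top W_1XW_0\,\iota,\qquad\tilde\delta=N^{-1/2}+|\tilde m_1|T^{-1/2}.$$
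Using these in (2.2) defines $\tilde r$.

## 3. Theoretical analysis

### 3.1. Assumptions

We combine Assumption 1 with either Assumption 2 or Assumption 3. The constants $c,M>0$ are fixed and need not be known.

**Assumption 1.** The number $r\ge1$ is fixed and $0<\varepsilon=O(1)$. For $l\le r$, $w_l\ge c$ and $\gamma_l-\gamma_{l+1}\ge c\varepsilon$, where $\gamma_{r+1}=0$.

**Assumption 2.** The entries of $E$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma$ unknown.

**Assumption 3.** We take $\sigma=1$ and $E=P_1SP_2$. The entries of $S$ are independent with mean zero and variance at most one. The unknown deterministic matrices $P_1,P_2$ have norm at most $M$, and their $(i,j)$ entries vanish for $|i-j|>\ell$, with $\ell$ fixed and known. Moreover,
$$T^{-1}\sum_t\|f_t\|^4\le M,\qquad N^{-1}\sum_i\|b_i\|^4\le M\lambda_1(\Sigma_B)^2.$$

As an example, suppose there are $r$ groups, and group $l$ has share $\pi_l$ and loads only on factor $l$, with loading $\beta_l$. Then $w_l=\pi_l$ and $\gamma_l=\sqrt{NT}\pi_l\beta_l^2/\sigma^2$. Assumption 1 asks for non-negligible groups with separated values of $\pi_l\beta_l^2$, and counting factors amounts to counting groups. If $T=O(N)$ and $\varepsilon\to0$, then $T\beta_l^2/\sigma^2\to0$, so a unit's series carries vanishing information about its membership even when $F$ is known.

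The condition on $w_l$ is a real restriction. After rescaling, Scenario 1 in the simulations of He et al. (2024) satisfies it, while their symmetric Scenario 2 has $w_2=0$.

With $\det H_0=1$, define
$$\tau_k=\frac{\det H_k}{\sqrt2\,\delta\det H_{k-1}},\qquad 1\le k\le r+1.$$
Under Assumption 1, $\tau_{r+1}=0$, and Appendix A.2 shows that
$$\tau_k\asymp\varepsilon^{2k-1}/\delta\asymp\min\{\sqrt N\varepsilon^{2k-1},\sqrt T\varepsilon^{2k-2}\},\qquad k\le r.\tag{3.1}$$
For $r\ge2$, therefore, $\tau_r\to\infty$ exactly when
$$\varepsilon\gg\varepsilon^*:=\max\{N^{-1/(4r-2)},T^{-1/(4r-4)}\}.$$

### 3.2. Convergence rates and consistency

We first bound the error of the moment estimators.

**Theorem 3.1.** *Under Assumptions 1 and 2, $\hat m_k-m_k=O_p(\delta)$ for each fixed $k$, and $\hat\delta/\delta\to_p1$. Under Assumptions 1 and 3, the same holds for $\tilde m_k$ and $\tilde\delta$.*

All moments have the same error bound, while $m_k\asymp\varepsilon^k$. The $r$-th factor first becomes identifiable at moment $2r-1$, which explains the next result.

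**Theorem 3.2.** *Suppose Assumption 1 holds, $\omega\to\infty$ and $\omega=o(\tau_r)$. Then $P(\hat r=r)\to1$ under Assumption 2, and $P(\tilde r=r)\to1$ under Assumption 3.*

A suitable $\omega$ exists whenever $\tau_r\to\infty$. The choice $\omega=\log n$ needs no knowledge of the strengths and costs only a logarithmic factor. For $N\asymp T$, the boundary is $N^{-1/6}$ for two factors and $N^{-1/10}$ for three.

### 3.3. Asymptotic normality

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold and $\varepsilon\to0$.*

1. *For each fixed $k\ge2$, $(\hat m_k-m_k)/\delta\to_d\mathcal N(0,2)$.*
2. *If $2\le k\le r+1$, $\tau_{k-1}\to\infty$ and $\tau_k=O(1)$, then $Z_k-\tau_k\to_d\mathcal N(0,1)$.*

Taking $k=r+1$ gives the null law of (2.3), which has no nuisance parameters. Taking $k=r$ gives its local power. For two factors,
$$\tau_2=\frac{w_1w_2\gamma_1\gamma_2(\gamma_1-\gamma_2)^2}{\sqrt2\,\delta\,(w_1\gamma_1+w_2\gamma_2)}.$$

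### 3.4. The power envelope and grouped loadings

We next show that nothing else in the panel improves on the tuning path. Let $\mathbb Q_C$ be the law of $O_1CO_2+E$. Here $O_1$ is a uniform orthogonal matrix, $O_2$ is uniform among orthogonal matrices fixing $\iota$, and $O_1,O_2,E$ are independent. Thus $\mathbb Q_C$ averages over all panels with the given $\Sigma_B$ and $\bar b$.

**Theorem 3.4.** *Suppose Assumptions 1 and 2 hold, $r\ge2$ and $\tau_r=O(1)$. There is a common component $C'$ with $r-1$ factors and strength of order $\varepsilon$, satisfying Assumption 1 with a possibly smaller constant, for which the following hold even if $\sigma$ is known.*

1. *Let $\alpha\in(0,1)$. Every test with level at most $\alpha+o(1)$ under $\mathbb Q_{C'}$ has power at most*
$$\Phi\{\tau_r+\Phi^{-1}(\alpha)\}+o(1)$$
*under $\mathbb Q_C$. If $\tau_r$ is bounded away from zero, the test (2.3) with $k=r$ has asymptotic level $\alpha$ and attains this power.*
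2. *Every estimator $\check r$ satisfies*
$$\mathbb Q_C(\check r\ne r)+\mathbb Q_{C'}(\check r\ne r-1)\ge2\Phi(-\tau_r/2)+o(1).$$

Together, Theorems 3.2 and 3.4 identify $\varepsilon^*$ as the minimax boundary. The lower bound holds for every admissible configuration of strengths and weights.

Rotating the loadings destroys any group structure, so one might hope that groups allow a better rate. For $T=O(N)$, in the worst case, they do not.

**Theorem 3.5.** *In the setting of Theorem 3.4, let $T=O(N)$. Its conclusions remain true when $\mathbb Q_C$ and $\mathbb Q_{C'}$ are replaced by suitable $r$- and $(r-1)$-factor models with uniformly distributed $F$ and i.i.d. loadings taking at most $(2r)^r$ values. Each value has probability bounded away from zero, and the loadings have the same first two moments as those of $C$ and $C'$, respectively.*

### 3.5. Partial recovery of the factor space

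For large $\lambda$, the first PPCA factor is proportional to $\sum_{k\ge0}\mu(\lambda)^{-k}(XX^\top)^kX\iota$. The first $r$ coefficients of this series span the same space as $y_1,y_3,\dots,y_{2r-1}$.

**Theorem 3.6.** *Suppose Assumptions 1 and 2 hold, $T=O(N)$ and $\varepsilon\asymp1$. There is a constant $c'>0$ such that, with probability tending to one, all $r$ principal angles between $\mathrm{span}(y_1,y_3,\dots,y_{2r-1})$ and $\mathrm{span}(F)$ have cosine at least $c'$.*

Here $\varepsilon$ may be any small constant. The path of the first PPCA factor therefore carries information on every direction of the factor space. This is a counterpart, for deterministic loadings, of the nonzero-mean phenomenon in Lesieur et al. (2017).

## 4. Conclusions and discussions

A fusion penalty adds at most one outlying eigenvalue, but under Assumption 1 its tuning path determines the number of factors far below the spectral threshold. For Gaussian white noise, a statistic computed from the path is asymptotically optimal among all tests at the counting boundary.

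The results are asymptotic, and we report no numerical experiments. The gain narrows as $r$ grows, and the splitting scheme was chosen for a short proof and has poor constants. Panels containing both pervasive and very weak factors are not covered, nor are errors with unbounded dependence range. It also remains open whether the boundary improves when the number of groups is known to be close to $r$.

## Appendix: Proofs

Rescale so that $\sigma=1$. Put $\theta=\varepsilon\sqrt{NT}$ and $a_k=\iota^\top(C^\top C)^k\iota=(NT)^{k/2}m_k$.

Let $\mathcal X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ act on $\mathbb R^T\oplus\mathbb R^N$, and define $\mathcal C,\mathcal E,\mathcal Y$ likewise. Write $\mathbb V_j=\mathbb R^T$ for odd $j$, $\mathbb V_j=\mathbb R^N$ for even $j$, and $d_j=\dim\mathbb V_j$. All step indices stay bounded as $n\to\infty$.

### A.1. Bidiagonalization

This subsection uses only Assumption 2, $\operatorname{rank}C\le r$, $\|C\|^2\le\theta$ and $\varepsilon=O(1)$.

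Set $q_0=\iota$, let $\Pi_j$ project onto the orthogonal complement of $q_0,\dots,q_{j-1}$, and define
$$h_j=\Pi_j\mathcal Cq_{j-1},\quad g_j=\Pi_j\mathcal Eq_{j-1},\quad s_j=\|h_j+g_j\|^2,\quad q_j=\frac{h_j+g_j}{\sqrt{s_j}}\in\mathbb V_j.$$
Since $q_j^\top\mathcal Xq_j=0$, for every $J$ we have
$$\mathcal X=\sum_{j=1}^J\sqrt{s_j}\,(q_jq_{j-1}^\top+q_{j-1}q_j^\top)+\Pi_J\mathcal X\Pi_J.\tag{A.1}$$

Let $\mathcal F_j$ be generated by $g_1,\dots,g_j$. Given $\mathcal F_j$, the off-diagonal block of $\Pi_j\mathcal E\Pi_j$ is a standard Gaussian matrix between $\Pi_j\mathbb R^N$ and $\Pi_j\mathbb R^T$. This follows by induction, because each step reveals one row or column of the current block in a basis determined by the past. Hence, given $\mathcal F_{j-1}$, the vector $g_j$ is standard Gaussian on $\Pi_j\mathbb V_j$, and
$$s_j\mid\mathcal F_{j-1}\sim\chi^2_{d_j'}(\|h_j\|^2),\qquad d_j'=d_j-\lfloor j/2\rfloor.\tag{A.2}$$

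We compare this process with an idealized one. Let $\mathbb S_0$ be spanned by $\iota$ and the range of $\mathcal C$. Let $\xi_j\in\mathbb V_j$ be the normalized projection of $g_j$ on $\mathbb S_{j-1}^\perp$, and put $\mathbb S_j=\mathbb S_{j-1}+\mathbb R\xi_j$. The space $\mathbb S_{j-1}$ has bounded dimension and contains $q_0,\dots,q_{j-1}$, so
$$\|g_j-\sqrt{d_j}\,\xi_j\|=O_p(1).\tag{A.3}$$
Set $\bar q_0=\iota$, let $\bar\Pi_j$ project off $\bar q_0,\dots,\bar q_{j-1}$, and define
$$\bar h_j=\bar\Pi_j\mathcal C\bar q_{j-1},\quad\nu_j=\|\bar h_j\|^2,\quad\bar s_j=d_j+\nu_j,\quad\bar q_j=\frac{\bar h_j+\sqrt{d_j}\,\xi_j}{\sqrt{\bar s_j}}.$$
Since $\bar h_j\in\mathbb S_{j-1}$, the $\bar q_j$ are orthonormal. Their coordinates in $\mathbb S_0$ and along the orthonormal vectors $\xi_i$ do not depend on the realized $\xi_i$. In particular, the $\nu_j$ are deterministic. Note that $\bar s_1=T+a_1=\delta T\sqrt N$.

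**Lemma A.1.**

1. *For $j\ge2$, $\nu_j\le\varepsilon^2d_j$ and $\nu_j\le\sqrt{d_j}\,\varepsilon^j/\delta$.*
2. *For $j\ge1$,*
$$\|q_j-\bar q_j\|=O_p(n^{-1/2}),\qquad\|h_j\|^2=\nu_j+O_p(\varepsilon\sqrt{d_j}),\qquad s_j=\bar s_j+O_p(\sqrt{\bar s_j}).$$
3. *If $\varepsilon\to0$, the law of $(s_1,\dots,s_J)$ is within $o(1)$ in TV of $\bigotimes_{j\le J}\chi^2_{d_j'}(\nu_j)$.*

*Proof.* Put $\kappa_j=\|\mathcal C\bar q_{j-1}\|^2$, so that $\nu_j\le\kappa_j\le\theta$. Since $\mathcal C\xi_j=0$,
$$\kappa_{j+1}\le\theta\nu_j/\bar s_j.$$
This gives $\kappa_{j+1}\le\theta^2/d_j=\varepsilon^2d_{j+1}$. It also gives
$$\frac{\nu_2}{\sqrt N}\le\frac{\theta^2}{\bar s_1\sqrt N}=\frac{\varepsilon^2}{\delta},\qquad\frac{\nu_{j+1}}{\sqrt{d_{j+1}}}\le\varepsilon\frac{\nu_j}{\sqrt{d_j}}.$$
Part 1 follows. Using $\kappa_j\le\varepsilon^2d_j$ when $d_j=n$, and $\kappa_j\le\theta$ otherwise, we also obtain
$$\kappa_j\lesssim\varepsilon\sqrt{nd_j},\qquad j\ge2.\tag{A.4}$$

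Let $e_j=\|h_j-\bar h_j\|$ and $\eta_j=\|q_j-\bar q_j\|$, so that $e_1=\eta_0=0$. We have
$$h_j-\bar h_j=\Pi_j\mathcal C(q_{j-1}-\bar q_{j-1})+(\Pi_j-\bar\Pi_j)\mathcal C\bar q_{j-1}.$$
Together with (A.3), this yields
$$e_j\le\sqrt\theta\,\eta_{j-1}+2\sqrt{\kappa_j}\sum_{i<j}\eta_i,\qquad\eta_j\le\frac{2\{e_j+O_p(1)\}}{\sqrt{d_j}}.$$
Using (A.4) and $\theta=\varepsilon\sqrt{d_{j-1}d_j}$, induction gives
$$e_j=O_p\{\sqrt\varepsilon\,(d_j/n)^{1/4}\},\qquad\eta_j=O_p\{(nd_j)^{-1/4}\}.$$
Therefore $|\|h_j\|^2-\nu_j|\le2\sqrt{\kappa_j}\,e_j+e_j^2=O_p(\varepsilon\sqrt{d_j})$. The bound on $s_j$ follows from (A.2), since $\chi^2_d(\nu)$ has variance $2d+4\nu$.

For part 3, recall that $\chi^2_d(\nu)$ is the law $\chi^2_{d+2K}$ mixed over $K\sim\text{Poisson}(\nu/2)$. Also,
$$\mathrm{TV}(\chi^2_d,\chi^2_{d+2})=\tfrac12\mathbb E|\chi_d^2/d-1|\le(2d)^{-1/2}.$$
Coupling the Poisson variables monotonically gives
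$$\mathrm{TV}\{\chi^2_d(\nu),\chi^2_d(\nu')\}\le|\nu-\nu'|/\sqrt d.\tag{A.5}$$
Replacing the conditional laws (A.2) one at a time bounds the distance in part 3 by
$$\sum_{j\le J}\mathbb E\min\Big\{1,\ \big|\|h_j\|^2-\nu_j\big|/\sqrt{d_j'}\Big\},$$
which tends to zero by part 2. ∎

Let $\mathcal D$ multiply $\mathbb V_j$ by $d_{j+1}$. Put $\hat s_j=s_j/\hat\sigma^2$ and $\mathcal C_j=\bar\Pi_j\mathcal C\bar\Pi_j$, and define the formal power series
$$G_j=q_j^\top(I-z\Pi_j\mathcal Y\Pi_j+z^2\mathcal D)^{-1}q_j,\qquad\bar G_j=\bar q_j^\top(I-z\mathcal C_j)^{-1}\bar q_j.$$
Both are even in $z$. Write $u=z^2\sqrt{NT}$.

**Lemma A.2.** *We have $G_0=1+\sum_{k\ge1}\hat m_ku^k$, $\bar G_0=1+\sum_{k\ge1}m_ku^k$, and*
$$1/G_{j-1}=1+z^2d_j-z^2\hat s_jG_j,\qquad1/\bar G_{j-1}=1+z^2d_j-z^2\bar s_j\bar G_j.\tag{A.6}$$
*Consequently $a_k-\bar s_1\cdots\bar s_k$ is a universal polynomial in $\bar s_1,\dots,\bar s_{k-1},N,T$.*

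*Proof.* Recursion (2.1) says that $\sum_jz^jy_j=(I-z\mathcal Y+z^2\mathcal D)^{-1}\iota$, which identifies $G_0$. The expansion of $\bar G_0$ is the Neumann series. The first identity in (A.6) is the Schur complement formula applied to (A.1), using that $\mathcal D$ commutes with each $\Pi_j$.

The same formula gives
$$1/\bar G_{j-1}=1-z^2\bar h_j^\top(I-z\mathcal C_j)^{-1}\bar h_j.$$
Since $\mathcal C_j\xi_j=0$ and $\xi_j\perp\bar h_j$, we also have $\bar s_j\bar G_j=\bar h_j^\top(I-z\mathcal C_j)^{-1}\bar h_j+d_j$. This proves the second identity.

By that identity, the coefficient of $z^{2k}$ in $\bar G_{j-1}$ is $\bar s_j-d_j$ for $k=1$. For $k\ge2$ it is $\bar s_j$ times the coefficient of $z^{2k-2}$ in $\bar G_j$, plus a polynomial in $\bar s_j$, $d_j$ and lower coefficients of $\bar G_j$. Induction on $k$ gives the last claim. ∎

### A.2. Proofs of Theorems 3.1–3.3

**Proof of Theorem 3.1 under Assumption 2.** Since $\|X\|_F^2\sim\chi^2_{NT}(\|C\|_F^2)$ and $\|C\|_F^2\le r\theta$, we have $\hat\sigma^2=1+O_p\{(NT)^{-1/2}\}$. As $\bar s_j=o(NT)$,
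$$\hat s_j-s_j=o_p(\sqrt{\bar s_j}).\tag{A.7}$$
In particular, $\hat\delta/\delta=\hat s_1/\bar s_1\to_p1$.

Put $t_0=\delta$, $t_j=d_j^{-1/2}$ for $j\ge1$, and $R_j=(G_j-\bar G_j)/t_j$. Subtracting the two identities in (A.6) gives
$$R_{j-1}=u\,G_{j-1}\bar G_{j-1}(\zeta_j\bar G_j+\phi_jR_j),\tag{A.8}$$
where
$$\zeta_1=\frac{\sqrt T(\hat s_1-\bar s_1)}{\bar s_1},\quad\phi_1=\frac{\hat s_1}{\bar s_1},\qquad\zeta_j=\frac{\hat s_j-\bar s_j}{\sqrt{d_j}},\quad\phi_j=\frac{\hat s_j}{d_j}\quad(j\ge2).$$
All $\zeta_j$ and $\phi_j$ are $O_p(1)$ by Lemma A.1 and (A.7). The coefficient of $u^k$ in $\bar G_j$ lies in $[0,\varepsilon^k]$, and $G_j=\bar G_j+t_jR_j$ with $t_j\to0$.

Each $R_j$ has zero constant term. Induction on the degree in (A.8), simultaneously for all fixed $j$, shows that every coefficient of $R_j$ is $O_p(1)$. The coefficient of $u^k$ in $R_0$ is $(\hat m_k-m_k)/\delta$. ∎

**Proof of Theorem 3.1 under Assumption 3.** Let $v_0=W_0\iota$ and $v_j=W_j\mathcal Xv_{j-1}$, so that $(NT)^{k/2}\tilde m_k=\iota^\top v_{2k}$. The block $W_j\mathcal EW_{j-1}$ depends only on entries of $S$ whose row and column labels form the set $\{j-1,j\}$. Given the labels, these blocks are therefore independent and centered.

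*The conditional mean.* It is obtained by replacing $X$ with $C$. Write $C=\sqrt\theta\,UV^\top$, where $U=F/\sqrt T$ and $V=B/\sqrt{N\lambda_1(\Sigma_B)}$. The conditional mean of $\tilde m_k$ is $\varepsilon^k$ times a product of fixed-size matrices of the forms $U^\top W_jU$, $V^\top W_jV$, $V^\top W_0\iota$ and $\iota^\top W_{2k}V$.

The diagonal entries of $W_j$ are bounded, have mean one, and are $2\ell$-dependent. By the fourth-moment bounds, each of these matrices differs from its unweighted version by $O_p(n^{-1/2})$. So the conditional mean is $m_k+O_p(\varepsilon^kn^{-1/2})$.

*The conditional variance.* Given the labels, put $x_j=\mathbb E\|v_j\|^2$ and $\beta_j=\|\operatorname{Cov}(v_j)\|$. Then $x_0\lesssim1$, $\beta_0=0$ and $\|\mathbb Ev_j\|^2\lesssim\theta^j$. For deterministic $v\in\mathbb V_{j-1}$, we have $\|\operatorname{Cov}(\mathcal Ev)\|\le M^4\|v\|^2$. Independence of the blocks and $\operatorname{rank}C=r$ now give
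$$\beta_j\lesssim\theta\beta_{j-1}+x_{j-1},\qquad x_j\lesssim\theta^j+\theta\beta_{j-1}+d_jx_{j-1}.$$

Let $L_j=(1+\theta/T)d_1\cdots d_j$ for $j\ge0$, and $L_{-1}=0$. Since $\theta^2\lesssim NT$, we have $\theta^j\lesssim L_j$ and $\theta^2L_j\lesssim L_{j+2}$. Suppose $x_i\lesssim L_i$ for $i<j$. Then both $\beta_j$ and $\theta\beta_{j-1}$ are at most a constant times
$$\sum_{i<j}\theta^{j-1-i}L_i\lesssim L_{j-1}+\theta L_{j-2}\lesssim L_j,$$
and hence $x_j\lesssim L_j$. It follows that
$$\beta_{2k}\lesssim L_{2k-1}+\theta L_{2k-2}=(NT)^k(N^{-1/2}+\varepsilon T^{-1/2})^2.$$

Assumption 1 gives $m_1\asymp\varepsilon$, so both error terms are $O_p(\delta)$. Finally, $|\tilde\delta-\delta|\le|\tilde m_1-m_1|/\sqrt T=o_p(\delta)$. ∎

**Proof of (3.1) and Theorem 3.2.** Write
$$H_k=\varepsilon\Lambda_kH_k^\circ\Lambda_k,\qquad\Lambda_k=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{k-1}).$$
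Here $H_k^\circ$ is the moment matrix of the measure with masses $w_l\gamma_l/\varepsilon\ge c^2$ at the $c$-separated points $\gamma_l/\varepsilon\in[c,1]$. By its Vandermonde factorization, the eigenvalues of $H_k^\circ$ are bounded away from zero and infinity for $k\le r$. Thus $\det H_k\asymp\varepsilon^{k^2}$, which gives (3.1).

Moreover, $H_{\bar r}$ is positive semidefinite of rank $r$, and
$$\lambda_r(H_{\bar r})\ge\lambda_r(H_r)\gtrsim\varepsilon^{2r-1}\asymp\tau_r\delta.$$
By Theorem 3.1, either estimated Hankel matrix has error $O_p(\delta)$. Weyl's inequality and $1\ll\omega\ll\tau_r$ finish the proof. ∎

**Proof of Theorem 3.3.** If $\varepsilon\to0$, then $\phi_j\to_p1$, and $G_j,\bar G_j$ converge coefficientwise to the constant series $1$. Iterating (A.8) gives $(\hat m_k-m_k)/\delta=\zeta_k+o_p(1)$. For $k\ge2$ we have $\nu_k=o(d_k)$, so Lemma A.1(3) and (A.7) give $\zeta_k\to_d\mathcal N(0,2)$.

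For part 2, the Schur complement formula reads
$$\frac{\det H_k}{\det H_{k-1}}=m_{2k-1}-\varepsilon^{2k-1}v^\top(H_{k-1}^\circ)^{-1}v,\qquad v=(m_j/\varepsilon^j)_{j=k}^{2k-2}.$$
Replacing the moments by their estimates changes $H_{k-1}^\circ$ by $O_p(\delta/\varepsilon^{2k-3})=o_p(1)$. It changes the bounded vector $v$ by $O_p(\delta/\varepsilon^{2k-2})$. The second term therefore changes by
$$O_p(\varepsilon\delta+\delta^2/\varepsilon^{2k-3})=o_p(\delta).$$
Hence $Z_k=\tau_k+(\hat m_{2k-1}-m_{2k-1})/(\sqrt2\delta)+o_p(1)$, and part 1 applies. ∎

### A.3. Proof of Theorem 3.4

By (3.1), $\varepsilon^{2r-1}\lesssim\delta$ and $\varepsilon\to0$.

*Step 1: the competing model.* Consider the measure with masses $w_l\gamma_l$ at the points $\gamma_l$. Let its $(r-1)$-point Gauss quadrature rule have masses $w_l'\gamma_l'>0$ at nodes $\gamma_l'\in(\gamma_r,\gamma_1)$. The rule is exact up to degree $2r-3$, so $m_k'=m_k$ for $k\le2r-2$. In particular, $\delta$ is unchanged.

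The rule underestimates the integral of $1/x$, whose derivative of order $2r-2$ is positive. Thus $\sum_lw_l'\le1$. Set
$$\Sigma_B'=\operatorname{diag}(\gamma_l')/\sqrt{NT},\qquad\bar b_l'=(w_l'\Sigma_{B,ll}')^{1/2}.$$
Then $\Sigma_B'-\bar b'\bar b'^\top$ is positive semidefinite, so loadings with these moments exist. They define $C'$.

The rescaled nodes and masses are continuous functions on the compact set of admissible $(w_l,\gamma_l/\varepsilon)$. Hence $C'$ satisfies Assumption 1. Its Hankel matrix $H_r'$ is singular and differs from $H_r$ only in the last entry, so
$$m_{2r-1}-m_{2r-1}'=\det H_r/\det H_{r-1}=\sqrt2\,\delta\tau_r.\tag{A.9}$$

*Step 2: the first $2r$ steps are asymptotically sufficient.* Take $J=2r$ and define $X^\circ$ by $\mathcal X^\circ=\mathcal X-\Pi_J\mathcal C\Pi_J$. By (A.1), given $\mathcal F_J$, this matrix consists of a bidiagonal part and a pure Gaussian block. Rotations fixing $\iota$ can carry $q_1,\dots,q_J$ to fixed reference vectors. Hence the law of $O_1X^\circ O_2$ is the image of the law of $(s_1,\dots,s_J)$ under a Markov kernel that does not depend on $C$.

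Since $O_1XO_2\sim\mathbb Q_C$, we now show that the laws of $O_1XO_2$ and $O_1X^\circ O_2$ are within $o(1)$ in TV. We use a second-moment calculation of the kind in Montanari et al. (2015).

Condition on $\mathcal F_J$. Neither law changes if we first apply independent uniform rotations $U_1,U_2$ on the two sides that fix $q_0,\dots,q_J$. These leave the bidiagonal part unchanged. In a basis starting with $q_J$, the remaining signal is $(h,A)$, where $h=h_{J+1}$. The matrix $A$ is $T_1\times N_1$ with $T_1=T-r$ and $N_1=N-r-1$. It has rank at most $r$, and $\|A\|^2\le\theta$. Lemma A.1 gives
$$\|h\|^2/\sqrt T\le\varepsilon^{2r+1}/\delta+O_p(\varepsilon)=o_p(1).$$

For a uniform orthogonal matrix $U$ of size $d\ge3$ and any deterministic $K$,
$$\mathbb E\exp\{\operatorname{Tr}(UK)\}\le\exp(c_0\|K\|_F^2/d),\tag{A.10}$$
with an absolute constant $c_0$. Indeed, both components of the orthogonal group satisfy a logarithmic Sobolev inequality with constant $O(1/d)$ in the Frobenius metric (Meckes, 2019, Chapter 5). The function $\operatorname{Tr}(UK)$ is $\|K\|_F$-Lipschitz and centered on each component, so Herbst's argument gives (A.10).

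The conditional chi-square divergence of the rotated remaining block from pure noise therefore satisfies
$$1+\chi^2=\mathbb E\exp\operatorname{Tr}\{U_1(hh^\top+AU_2A^\top)\}\le e^{2c_0\|h\|^4/T_1}\;\mathbb E\,e^{t\|W\|_F^2},$$
where $t=2c_0\theta^2/T_1$ and $W$ is distributed as an $r\times r$ corner of $U_2$. Let $Z$ be an independent standard Gaussian $r\times r$ matrix. By (A.10) again,
$$\mathbb Ee^{t\|W\|_F^2}=\mathbb Ee^{\sqrt{2t}\operatorname{Tr}(Z^\top W)}\le\mathbb Ee^{2c_0t\|Z\|_F^2/N_1}=(1-4c_0t/N_1)^{-r^2/2}\to1,$$
because $t/N_1\lesssim\varepsilon^2$. The conditional TV distance thus tends to zero in probability. It is bounded, so it also tends to zero in mean. The same argument applies to $C'$, with the same $J$.

*Step 3: reduction to one coordinate.* By Step 2 and Lemma A.1(3), up to $o(1)$ in TV, the laws $\mathbb Q_C$ and $\mathbb Q_{C'}$ are the images under one Markov kernel of
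$$\bigotimes_{j\le2r}\chi^2_{d_j'}(\nu_j)\qquad\text{and}\qquad\bigotimes_{j\le2r}\chi^2_{d_j'}(\nu_j').$$
Lemma A.2 gives $\nu_j=\nu_j'$ for $j\le2r-2$. By Lemma A.1(1), both $\nu_{2r}$ and $\nu_{2r}'$ are $o(\sqrt N)$, so the last coordinate is uninformative by (A.5).

For the remaining coordinate, use Lemma A.2, (A.9), $\bar s_1=\delta T\sqrt N$, and $\bar s_j/d_j\to1$ for $j\ge2$:
$$\nu_{2r-1}-\nu_{2r-1}'=\frac{(NT)^{r-1/2}\sqrt2\,\delta\tau_r}{\bar s_1\cdots\bar s_{2r-2}}=\sqrt{2T}\,\tau_r\{1+o(1)\}.$$
Both noncentralities are $O(\sqrt T)$.

Every test is therefore, up to $o(1)$, a randomized test between these two noncentral chi-square laws. This family has a monotone likelihood ratio. The Neyman–Pearson lemma and the central limit theorem give the stated envelope. Part 2 follows because the sum of the two limiting error probabilities is smallest at $\alpha=\Phi(-\tau_r/2)$.

Finally, if $\tau_r\asymp1$, then $\tau_{r-1}\asymp\varepsilon^{-2}\to\infty$ under both models. Theorem 3.3 with $k=r$ applies to both $C$ and $C'$. Since $Z_r$ is invariant under $X\mapsto O_1XO_2$, it attains the envelope. ∎

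### A.4. Proof of Theorem 3.5

Write $\Sigma_B-\bar b\bar b^\top=\Gamma\Gamma^\top$, where the $r\times r$ matrix $\Gamma$ has orthogonal columns. Draw $F$ uniformly and set $b_i=\bar b+\Gamma\psi_i$. The coordinates of the $\psi_i$ are i.i.d. from the $2r$-point Gauss–Hermite law, which matches the standard normal moments up to order $4r-1$. These loadings have the required support and moments.

We show that the resulting law of $X$ is within $o(1)$ of $\mathbb Q_C$ in TV. The same construction, with the same Gauss–Hermite law, applies to $C'$.

Put $\rho=\theta/N$, so that $T\|\Gamma\|^2\le\rho$. Since $T=O(N)$ and $\varepsilon^{2r-1}\lesssim\delta$,
$$\rho^{2r-1}\lesssim\delta\sqrt{T/N}\lesssim N^{-1/2}.\tag{A.11}$$

First replace the $\psi_i$ by standard Gaussian vectors. Given $F$, an orthogonal change of coordinates and a shift reduce the comparison to $Nr$ independent scalar problems. Each compares $\beta\psi+Z$ with $\mathcal N(0,1+\beta^2)$, where $Z$ is standard normal and $\beta^2\le\rho$. By Mehler's formula, the chi-square divergence is
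$$\sum_{j\ge4r}\Big(\frac{\beta^2}{1+\beta^2}\Big)^j\frac{\{\mathbb E\,\mathrm{He}_j(\psi)\}^2}{j!}=O(\rho^{4r}).$$
Here $\mathrm{He}_j$ are the Hermite polynomials, and we used Cramér's bound $\mathrm{He}_j(x)^2/j!\lesssim e^{x^2/2}$. The total Kullback–Leibler divergence is $O(N\rho^{4r})=O(\rho^2)=o(1)$ by (A.11).

Now let $\Psi$ be the $N\times r$ Gaussian matrix with rows $\psi_i^\top$, and let $V$ be the orthonormal polar factor of $(I-\iota\iota^\top)\Psi$. Then $V$ is a uniform frame in $\iota^\perp$, and $\|\Psi-\sqrt NV\|_F=O_p(1)$. The loadings $\mathbf 1_N\bar b^\top+\sqrt NV\Gamma^\top$ generate exactly $\mathbb Q_C$.

Under this coupling the two common components differ by $O_p(\sqrt\rho)$ in Frobenius norm. The TV distance between two unit-variance Gaussian shifts is at most the distance between their means. Truncating this bound at one and averaging over the coupling completes the proof. ∎

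### A.5. Proof of Theorem 3.6

The span of $y_1,y_3,\dots,y_{2r-1}$ equals that of $q_1,q_3,\dots,q_{2r-1}$. By Lemma A.1(2), we may replace $q_j$ with $\bar q_j$.

Let $P$ project onto $\mathbb S_0$. On $\mathbb R^T$, it is the projection onto $\mathrm{span}(F)$. We have
$$\sqrt{\bar s_j}\,P\bar q_j=\mathcal CP\bar q_{j-1}-\sum_{i<j}(\bar q_i^\top\mathcal C\bar q_{j-1})P\bar q_i.$$
By induction, $P\bar q_j$ equals $(\bar s_1\cdots\bar s_j)^{-1/2}\mathcal C^j\iota$ plus a linear combination of the $\mathcal C^i\iota$ with $i<j$ of the same parity.

The product of the squared cosines is the Gram determinant of $P\bar q_1,P\bar q_3,\dots,P\bar q_{2r-1}$. It therefore equals
$$\frac{\det(a_{i+j-1})_{i,j\le r}}{\prod_{l=1}^r\bar s_1\cdots\bar s_{2l-1}}=\det H_r\prod_{l=1}^r\frac{(NT)^{l-1/2}}{\bar s_1\cdots\bar s_{2l-1}}.$$
Here $\det H_r\asymp1$, $\bar s_1\lesssim\sqrt{NT}$, and $\bar s_j\lesssim d_j$ for $j\ge2$. The product is thus bounded away from zero. Each cosine is at most one, so each is bounded away from zero. ∎
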